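# Classification of Convex Bus Costs for Exact Semidefinite Programming Relaxation of Optimal Power Flow under Positively Priced Losses

Claude

*Autonomous unpublished manuscript*

**Abstract—** The semidefinite programming (SDP) relaxation of the optimal power flow (OPF) problem is known to be exact on every lossless network when the objective is a sum of increasing functions of reactive powers, there are no reactive lower limits, and each bus can serve its own active load. We determine which other objectives give exactness on every topology. We consider separable convex bus costs, which may include generation limits, whose marginal prices charge a positive amount for line losses. Loads are arbitrary, and each instance is assumed to be strictly feasible with a relaxed solution in the declared operating ranges. For a common R/X ratio and no line limits, the relaxation is always exact if and only if all complex marginal prices lie on one geodesic of a hyperbolic half-plane, that is, on a line or a circle. The lines recover the known result. The circles give a second family, which contains total apparent power. If two R/X ratios are allowed, only circles about the origin remain. If limits on voltage differences are allowed, only the lines remain, and if both are allowed, only a single price remains. In every other case, all SDP solutions can have arbitrarily large rank, and OPF is NP-hard on planar networks. Exactness then already fails on a single cycle, provided that some cost is not locally affine or line limits are allowed.

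## I. Introduction

The optimal power flow problem selects the voltages of a power network so that the loads are served at the least cost. Power is a quadratic function of voltage, and so the problem is nonconvex. Deciding feasibility is NP-hard on trees [2] and strongly NP-hard on general networks [3].

Second-order cone and semidefinite relaxations of OPF were introduced in [4] and [5], and the study of their exactness began with [6]. The survey [7] lists many guarantees for radial networks, while its guarantees for mesh networks need phase shifters or direct current. The paper [8] describes the convex hull of the injection region of a lossless cycle. For general quadratic programs, exactness follows from sign conditions on the off-diagonal coefficients [9], or from joint conditions on these coefficients and the graph [10]. When the relaxation fails, one may penalize reactive generation [11], line losses [12], or the distance from an initial point [13]. The experiments in [14] show that the first two penalties do not always produce a feasible point.

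Mahboubi and Lavaei [1] analyze reactive-power objectives on cyclic networks. Most of their results concern special graphs, but their Theorem 5 holds on every lossless network. It states that a sum of increasing functions of reactive powers gives an exact relaxation if there are no reactive lower limits and each active load lies within the generation limits of its bus. The solution constructed there has zero angles and transfers no active power. This raises the question of whether an objective can move active power through the network and still be exact on every topology.

We answer this question for separable convex costs under assumption (1) below, and for the regular instances of Definition 4. The answer depends only on the set of complex marginal prices $\partial f/\partial P+\mathbf i\,\partial f/\partial Q$.

- If the prices lie on one of the lines or circles of Definition 2, the relaxation is exact on every topology (Theorem 1).
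- Otherwise, the SDP rank is unbounded and OPF is NP-hard (Theorem 2).
- If some cost is not locally affine or line limits are allowed, exactness on all single cycles is equivalent to exactness on all networks (Theorem 3 and Corollary 2).

The sufficiency of a line or a single price is, up to a rotation, the argument of [1, Theorem 5] and [9]. To our knowledge, the circles and the converse statements are new. In contrast to [2] and [3], Theorem 2 applies to each fixed family of costs outside the list, even when the only constraints are on voltage magnitudes. The idea of fixing the allowed local terms and seeking a dichotomy comes from constraint satisfaction [15].

Section II formulates the problem and Section III introduces its relaxation. Section IV contains the results and their proofs. Section V concludes the paper.

## II. Optimal Power Flow

### A. Notations and Definitions

The symbol $\mathbf i$ denotes the imaginary unit. The conjugate of $x\in\mathbb C$ is $x^*$, and its angle is $\measuredangle x\in(-\pi,\pi]$. The conjugate transpose is written as $(\cdot)^H$. Inner products are linear in the first argument. A Hermitian matrix $\mathbf W\succeq0$ has Gram vectors $v_k$ with $W_{lm}=\langle v_l,v_m\rangle$.

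A line has admittance $y=|y|e^{-\mathbf i\beta}\neq0$, where $\beta\in[0,\pi/2]$ is its *impedance angle*. It is lossless if $\beta=\pi/2$. We fix a nonempty set $\mathcal B$ of allowed impedance angles.

**Definition 1.** A *bus type* is a pair $(f,\Omega)$. The cost $f:\mathbb C\to\mathbb R\cup\{+\infty\}$ is a lower semicontinuous convex function of the output $P+\mathbf iQ$. The *operating range* $\Omega\subseteq\mathbb C$ is an open set that meets the interior of $\operatorname{dom}f$. A *price* at $s\in\operatorname{dom}f$ is a subgradient, that is, a number $c\in\mathbb C$ such that

$$f(z)\ge f(s)+\operatorname{Re}\{c^*(z-s)\}\qquad\forall z\in\mathbb C.$$

For a nonempty family $\mathcal F$ of bus types, the *price set* $\Pi$ consists of all prices of all $(f,\Omega)\in\mathcal F$ at points of $\Omega$.

Generation limits are expressed by the value $+\infty$. The range $\Omega$ is not a constraint, and one may take $\Omega=\mathbb C$. A smaller range records where the outputs are expected to lie, such as $Q>0$. Throughout the paper we assume that

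$$\operatorname{Re}\{ce^{-\mathbf i\beta}\}>0\qquad\forall c\in\Pi,\ \beta\in\mathcal B. \tag{1}$$

The complex loss of a line is a nonnegative multiple of $e^{\mathbf i\beta}$, so (1) says that losses have a positive price. For lossless lines, it says that the price of reactive power is positive.

**Definition 2.** The family $\mathcal F$ is *aligned* if $\Pi$ is contained in a set of the following form, for some $\kappa\in\mathbb R$ and $R>0$:

| | Line limits not allowed | Line limits allowed |
|---|---|---|
| $\mathcal B=\{\beta\}$ | a line $\operatorname{Im}\{ce^{-\mathbf i\beta}\}=\kappa$, or a circle $\lvert ce^{-\mathbf i\beta}-\mathbf i\kappa\rvert=R$ | a line $\operatorname{Im}\{ce^{-\mathbf i\beta}\}=\kappa$ |
| $\mathcal B$ has at least two elements | a circle $\lvert c\rvert=R$ | a single point |

The curves in the first entry are the geodesics of the half-plane (1) with its hyperbolic metric.

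**Definition 3.** The family $\mathcal F$ is *curved* if some $(f,\Omega)\in\mathcal F$ has a price at a point $s\in\Omega$ such that $f$ is not affine on any neighborhood of $s$.

### B. Optimal Power Flow

Consider a connected simple graph with buses $\mathcal N=\{1,\dots,n\}$ and lines $\mathcal L$. Bus $k$ has neighbors $N(k)$, an arbitrary load $S_{D_k}\in\mathbb C$, a type $(f_k,\Omega_k)\in\mathcal F$, and voltage limits $0<V_k^{min}\le V_k^{max}<\infty$. Line $(l,m)$ has admittance $y_{lm}$ with impedance angle $\beta_{lm}\in\mathcal B$. The OPF problem is

$$\min_{V\in\mathbb C^n}\ \sum_{k\in\mathcal N}f_k(S_{G_k}) \tag{2a}$$

subject to

$$S_{G_k}=S_{D_k}+\sum_{l\in N(k)}V_k(V_k^*-V_l^*)y_{kl}^*\qquad\forall k\in\mathcal N, \tag{2b}$$

$$V_k^{min}\le|V_k|\le V_k^{max}\qquad\forall k\in\mathcal N. \tag{2c}$$

When line limits are allowed, any line may also carry the constraint used in [1]:

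$$|V_l-V_m|\le\Delta V_{lm}^{max}. \tag{2d}$$

## III. Convex Relaxation

Let $\mathcal W$ be the compact convex set of matrices $\mathbf W\succeq0$ that satisfy

$$(V_k^{min})^2\le W_{kk}\le(V_k^{max})^2,\qquad W_{ll}+W_{mm}-2\operatorname{Re}W_{lm}\le(\Delta V_{lm}^{max})^2$$

for all buses and all limited lines. The SDP relaxation is

$$\min_{\mathbf W\in\mathcal W}\ J(\mathbf W):=\sum_{k\in\mathcal N}f_k(S_{G_k}),\qquad S_{G_k}=S_{D_k}+\sum_{l\in N(k)}(W_{kk}-W_{kl})y_{kl}^*. \tag{3}$$

Problem (2) is the restriction of (3) to the rank-1 matrices $VV^H$. The relaxation is called *exact* if it has a rank-1 solution.

**Definition 4.** An instance is *regular* if both of the following hold:

- (R1) For some $\mathbf W\in\mathcal W$, every $S_{G_k}$ lies in the interior of $\operatorname{dom}f_k$.
- (R2) For some solution of (3), every $S_{G_k}$ lies in $\Omega_k$.

Condition (R1) is strict feasibility of the generation limits. Condition (R2) is vacuous when all ranges equal $\mathbb C$.

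For any $c_1,\dots,c_n\in\mathbb C$, collecting the two terms that belong to each line gives

$$\sum_{k\in\mathcal N}\operatorname{Re}\{c_k^*S_{G_k}\}=\ell(W_{11},\dots,W_{nn})-\sum_{(l,m)\in\mathcal L}|y_{lm}|\operatorname{Re}\{a_{lm}W_{lm}\}, \tag{4}$$

where $\ell$ is affine, each line is counted once, and

$$a_{lm}=c_l^*e^{\mathbf i\beta_{lm}}+c_me^{-\mathbf i\beta_{lm}}. \tag{5}$$

If $c_l,c_m\in\Pi$, then (1) gives $\operatorname{Re}a_{lm}>0$. Also, $\operatorname{Im}a_{lm}=\operatorname{Im}\{(c_m-c_l)e^{-\mathbf i\beta_{lm}}\}$.

## IV. Convex Relaxation for Arbitrary Cyclic Networks

We first prove that alignment is sufficient, and then construct counterexamples for every family that is not aligned.

**Theorem 1.** *Assume that (1) holds and $\mathcal F$ is aligned. In a regular instance, every solution of (3) with $S_{G_k}\in\Omega_k$ for all $k$ has rank 1.*

*Proof:* Let $\mathbf W$ be such a solution. By (R1), the sum and chain rules for subdifferentials apply [16, Theorems 23.8 and 23.9]. Hence there are prices $c_k\in\Pi$ at the points $S_{G_k}$ such that $\mathbf W$ minimizes (4) over $\mathcal W$. We claim that there are real numbers $\theta_k$ with

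$$a_{lm}=|a_{lm}|e^{-\mathbf i(\theta_l-\theta_m)}\neq0\qquad\forall(l,m)\in\mathcal L. \tag{6}$$

If $\Pi$ lies on a line of Definition 2 or is a single point, every $a_{lm}$ is real and positive. In this case we take $\theta_k=0$.

If $\Pi$ lies on a circle of Definition 2, write

$$c_ke^{-\mathbf i\beta}=\mathbf i\kappa+Re^{\mathbf i(\psi_k-\beta)}\qquad\forall\beta\in\mathcal B,$$

where $\kappa=0$ if $\mathcal B$ has more than one element. By (1), $\cos(\psi_k-\beta)>0$ for all $\beta\in\mathcal B$. Since $\mathcal B\subseteq[0,\pi/2]$, we can choose $\psi_k$ so that $|\psi_k-\beta|<\pi/2$ for all these angles. The terms containing $\kappa$ cancel in (5), and

$$a_{lm}=2R\cos\Big(\frac{\psi_l+\psi_m}{2}-\beta_{lm}\Big)e^{-\mathbf i(\psi_l-\psi_m)/2}. \tag{7}$$

The cosine is positive, so (6) holds with $\theta_k=\psi_k/2$.

Define $V_k=\sqrt{W_{kk}}\,e^{\mathbf i\theta_k}$. The matrix $VV^H$ has the same diagonal as $\mathbf W$. Line limits occur only in the cases with $\theta=0$, and then $V_lV_m^*\ge\operatorname{Re}W_{lm}$. Thus $VV^H\in\mathcal W$. Since $|W_{lm}|^2\le W_{ll}W_{mm}$, equation (6) yields

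$$\operatorname{Re}\{a_{lm}W_{lm}\}\le|a_{lm}|\sqrt{W_{ll}W_{mm}}=\operatorname{Re}\{a_{lm}V_lV_m^*\},$$

with equality only if $W_{lm}=V_lV_m^*$. As $\mathbf W$ minimizes (4), equality holds on every line. The Gram vectors of adjacent buses are therefore parallel, and connectivity gives $\mathbf W=VV^H$. ■

Apart from its last sentence, the proof uses only the $2\times2$ minors of the lines. It therefore shows that the second-order cone relaxation is exact as well.

The circular family contains nonlinear costs, because the distance to a closed convex set has a gradient of modulus one outside that set. The simplest example is apparent power.

**Corollary 1.** *Consider the objective $\sum_k|S_{G_k}-z_k|$ for given $z_k\in\mathbb C$, on an arbitrary network with voltage limits and without generation or line limits. Let $\mathcal B$ be the set of its impedance angles.*

*a) Every SDP solution with $\operatorname{Re}\{(S_{G_k}-z_k)e^{-\mathbf i\beta}\}>0$ for all $k\in\mathcal N$ and $\beta\in\mathcal B$ has rank 1. Up to a common shift, its voltage angles are $\frac12\measuredangle(S_{G_k}-z_k)$.*

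*b) The condition in part (a) holds for every solution if, for all $k$ and $\beta$,*

$$\operatorname{Re}\{(S_{D_k}-z_k)e^{-\mathbf i\beta}\}>\sum_{l\in N(k)}|y_{kl}|V_k^{max}\max\{0,\ V_l^{max}-V_k^{min}\cos(\beta_{kl}-\beta)\}. \tag{8}$$

*Proof:* Let $\Omega_k$ be the open set defined by the inequalities in part (a). The price at $s\in\Omega_k$ is $(s-z_k)/|s-z_k|$, so Theorem 1 applies with $\kappa=0$ and $R=1$. Part (b) follows from

$$\operatorname{Re}\{(W_{kk}-W_{kl})y_{kl}^*e^{-\mathbf i\beta}\}\ge-|y_{kl}|\sqrt{W_{kk}}\Big(\sqrt{W_{ll}}-\sqrt{W_{kk}}\cos(\beta_{kl}-\beta)\Big).\qquad\blacksquare$$

With $z_k=0$, part (a) covers every solution in which all buses generate positive active and reactive power, whatever the R/X ratios are. For a lossless network with unit voltage magnitudes, (8) reduces to $Q_{D_k}>0$. Total apparent power is then minimized exactly for all topologies, all susceptances and all active loads.

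The converse statements use the following terms. A *step* from $c\in\Pi$ to $c'\in\Pi$ is specified by an angle $\beta\in\mathcal B$ and a number $\mu\ge0$, where $\mu=0$ unless line limits are allowed. Its *weight* is

$$\alpha=c^*e^{\mathbf i\beta}+c'e^{-\mathbf i\beta}+\mu.$$

The number $\mu$ plays the role of the multiplier of a line limit. We have $\operatorname{Re}\alpha>0$, and reversing a step conjugates its weight. A *loop* at $c$ is a finite sequence of consecutive steps that starts and ends at $c$. Its *phase* is the sum of the angles of its weights.

**Lemma 1.** *Assume that (1) holds and $\mathcal F$ is not aligned. Let $c\in\Pi$.*

*a) If line limits are allowed, there is a step from $c$ with $\mu=0$ and a nonreal weight $\alpha$. Following it by its reverse with any $\mu>0$ gives a loop whose phase is not in $\pi\mathbb Z$.*

*b) If line limits are not allowed, there are three steps from $c$, with end prices $c_j$, angles $\beta_j$ and weights $\alpha_j$, such that the points $g_j=e^{\mathbf i\beta_j}/\alpha_j$ are not collinear. For every $c'\in\Pi\setminus\{c\}$, there are indices $j,k$ such that the loop*

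$$\Lambda_{jk}(c'):\quad c\to c_j\to c'\to c_k\to c$$

*with angles $\beta_j,\beta_j,\beta_k,\beta_k$ has a phase that is not in $\pi\mathbb Z$.*

*Proof:* a) In both rows of Definition 2, failure of alignment gives $c'\in\Pi$ and $\beta\in\mathcal B$ with $\operatorname{Im}\alpha=\operatorname{Im}\{(c'-c)e^{-\mathbf i\beta}\}\ne0$. The product $\alpha(\alpha^*+\mu)$ is then nonreal.

b) First let $\mathcal B=\{\beta\}$, and put $u=ce^{-\mathbf i\beta}$. The step to a price $u'e^{\mathbf i\beta}$ has $g=e^{\mathbf i\beta}/(u^*+u')$. This is a Möbius function of $u'$ with its pole at $-u^*$. If all its values were collinear, all the points $u'$ would lie on a line or circle through $-u^*$. This curve would also contain $u$. Since $u$ and $-u^*$ are distinct mirror images in the imaginary axis, the curve would be a horizontal line or a circle centered on that axis. Then $\mathcal F$ would be aligned.

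Now let $\mathcal B$ contain two different angles. The two steps from $c$ to itself with these angles have different values of $g$, and both satisfy $\operatorname{Re}\{c^*g\}=1/2$. Choose $c_3\in\Pi$ with $|c_3|\ne|c|$. A step to $c_3$ has $c^*g=1/(1+\zeta)$, where $|\zeta|=|c_3|/|c|\neq1$. Hence $\operatorname{Re}\{c^*g\}\ne1/2$, and the three points are not collinear.

Finally, put $d=c'-c\neq0$. The step from $c'$ to $c_j$ with angle $\beta_j$ has weight $\alpha_j(1+d^*g_j)$. The product of the weights of $\Lambda_{jk}(c')$ is therefore

$$|\alpha_j|^2|\alpha_k|^2(1+d^*g_j)^*(1+d^*g_k).$$

The three points $1+d^*g_j$ are not collinear, so this product is nonreal for some $j,k$. ■

We now turn steps into networks. Suppose that each bus of a graph is labeled with a price $c_k\in\Pi$. Suppose also that each line $(l,m)$ is labeled with a step from $c_l$ to $c_m$, a magnitude $|y_{lm}|$, and a reference value $W^0_{lm}$ in the closed unit disk. Given $\eta\in[0,1]$, define an instance as follows:

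- All voltage magnitudes are fixed at 1.
- Bus $k$ receives a type $(f_k,\Omega_k)$ that has the price $c_k$ at a point $s_k\in\Omega_k$. We also choose a point $\hat s_k$ in the interior of $\operatorname{dom}f_k$.
- Each line receives the impedance angle of its step. If $\mu_{lm}>0$, it also receives the limit $\operatorname{Re}W_{lm}\ge\operatorname{Re}W^0_{lm}$, which has the form (2d).
- The loads are chosen so that substituting the reference values into (3) gives $S_{G_k}=s_k+\eta(\hat s_k-s_k)$.

Let $r_k(z)=f_k(z)-f_k(s_k)-\operatorname{Re}\{c_k^*(z-s_k)\}$. By (4), there is a constant $T_\eta$ such that

$$J(\mathbf W)=T_\eta+\sum_{k}r_k(S_{G_k})+\sum_{(l,m)}|y_{lm}|\mu_{lm}\operatorname{Re}\{W_{lm}-W^0_{lm}\}+\sum_{(l,m)}|y_{lm}|\operatorname{Re}\{\alpha_{lm}(W^0_{lm}-W_{lm})\} \tag{9}$$

on $\mathcal W$. Every term of the first two sums is nonnegative. Moreover,

$$|S_{G_k}-s_k|\le2\sum_{l\in N(k)}|y_{kl}|+\eta|\hat s_k-s_k|\qquad\forall\,\mathbf W\in\mathcal W. \tag{10}$$

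Hence all outputs stay in their operating ranges when the admittances and $\eta$ are small.

**Lemma 2.** *Assume that (1) holds and $\mathcal F$ is not aligned. For every integer $q$, there are constants $C,\epsilon_0>0$ with the following property. Let $H$ be a connected graph with $N$ vertices and maximum degree at most $q$, and let*

$$h(\mathbf X)=\sum_{(i,j)\in E(H)}h_{ij}\operatorname{Re}X_{ij},\qquad h_{ij}\in[-3,3]\setminus\{0\}.$$

*For each $\epsilon\in(0,\epsilon_0)$, there are a number $T$ and a regular instance with unit voltage magnitudes such that:*

*a) The network is obtained by replacing each edge of $H$ with one or two paths of bounded length.*

*b) Every $\mathbf W\in\mathcal W$ satisfies $J(\mathbf W)\ge T+\epsilon h(\mathbf X)-CN\epsilon^2$, where $\mathbf X$ is its principal submatrix on the vertices of $H$.*

*c) Every $\mathbf X\succeq0$ with unit diagonal extends to a matrix $\mathbf W\in\mathcal W$ of the same rank with $J(\mathbf W)\le T+\epsilon h(\mathbf X)+CN\epsilon^2$.*

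*Proof:* By Alexandrov's theorem, a convex function has a second-order expansion at almost every interior point of its domain [17]. Hence there are a type $(f_0,\Omega_0)$ and a point $s_0\in\Omega_0$, interior to $\operatorname{dom}f_0$, whose price $c_0$ satisfies

$$f_0(z)-f_0(s_0)-\operatorname{Re}\{c_0^*(z-s_0)\}=O(|z-s_0|^2)\quad\text{as }z\to s_0. \tag{11}$$

A single price is always aligned, so $\Pi\ne\{c_0\}$. Lemma 1 gives a loop at $c_0$ with a phase $\tau\notin\pi\mathbb Z$. The numbers $e^{\mathbf ip\tau}$, $p\ge1$, either form a regular polygon with at least three vertices or are dense in the unit circle. Thus each of $1$ and $-1$ is a sum of one or two terms $we^{\mathbf ip\tau}$ with $w>0$ and $p\geq1$. Fix these two representations.

Label the vertices of $H$ with $c_0$. Replace each edge $(i,j)$ with one path for each term $we^{\mathbf ip\tau}$ in the representation of $-\operatorname{sign}h_{ij}$. The path has two parts:

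- It starts at $i$, follows the loop $p$ times through new buses, and reaches a new bus $b$ with price $c_0$. These *strong* lines have $|y|=\sigma$ and $W^0=e^{-\mathbf i\measuredangle\alpha}$.
- It ends with a *weak* line $(b,j)$. This line carries a step from $c_0$ to $c_0$ with $\mu=0$, whose weight $\alpha$ is real and positive. It has $W^0=1$ and $|y|\alpha=\epsilon w|h_{ij}|$.

Every bus with price $c_0$ uses the type $(f_0,\Omega_0)$ and $s_k=\hat s_k=s_0$. The other choices are made once for each price in the loop. Put $\eta=\epsilon^2$. The degrees are bounded, so by (10) we can fix $\sigma$ and $\epsilon_0$ such that $S_{G_k}\in\Omega_k$ throughout $\mathcal W$. By construction,

$$T_\eta+\sum_{\text{weak lines}}\epsilon w|h_{ij}|\big(1-\operatorname{Re}\{e^{\mathbf ip\tau}X_{ij}\}\big)=T+\epsilon h(\mathbf X) \tag{12}$$

for a constant $T$.

To prove (b), take Gram vectors of $\mathbf W$. For a strong line $(l,m)$, put $\rho_{lm}=\|v_m-e^{\mathbf i\measuredangle\alpha_{lm}}v_l\|$. This line contributes $\sigma|\alpha_{lm}|\rho_{lm}^2/2$ to the last sum in (9). A weak line contributes $\epsilon w|h_{ij}|(1-\operatorname{Re}W_{bj})$, and

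$$|W_{bj}-e^{\mathbf ip\tau}X_{ij}|\le\|v_b-e^{\mathbf ip\tau}v_i\|\le\sum\rho_{lm},$$

where the sum is over the strong lines of its path. It follows from (9) and (12) that

$$J(\mathbf W)\ge T+\epsilon h(\mathbf X)+\sum_{\text{strong lines}}\Big(\frac{\sigma|\alpha_{lm}|}{2}\rho_{lm}^2-3w\epsilon\rho_{lm}\Big).$$

There are $O(N)$ terms, and each is at least $-9w^2\epsilon^2/(2\sigma|\alpha_{lm}|)$. This proves (b).

To prove (c), start from Gram vectors of $\mathbf X$ and set $v_m=e^{\mathbf i\measuredangle\alpha_{lm}}v_l$ along the strong lines. The rank does not change. Every strong line is at its reference value, so the line limits hold and these lines contribute nothing to (9). Therefore,

$$J(\mathbf W)=T+\epsilon h(\mathbf X)+\sum_kr_k(S_{G_k}).$$

At a bus with price $c_0$, we have $S_{G_k}=s_0+O(\epsilon)$, and (11) gives $r_k(S_{G_k})=O(\epsilon^2)$. At every other bus, $S_{G_k}=s_k+\epsilon^2(\hat s_k-s_k)$, and convexity gives $r_k(S_{G_k})\le\epsilon^2r_k(\hat s_k)$. This proves (c). For small $\epsilon_0$, all these outputs are interior points of the domains, so the instance is regular. ■

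Quadratic optimization over complex numbers of modulus one is known to be NP-hard [18]. We give a direct reduction because we need planarity and a quantitative gap. In the complexity statement, numerical data are given as rational combinations of finitely many constants that depend only on $\mathcal F$ and $\mathcal B$.

**Theorem 2.** *Assume that (1) holds and $\mathcal F$ is not aligned. The following statements hold:*

*a) For every $r\ge2$, there is a regular instance for which OPF is feasible and every SDP solution has rank at least $r$.*

*b) It is NP-hard to decide whether the optimal value of OPF is at most a given number, even for feasible regular instances on planar networks of maximum degree at most 16.*

*Proof:* Applying Lemma 2(c) to a rank-1 matrix shows that OPF is feasible in all instances of that lemma.

a) Take unit vectors $v_1,\dots,v_{2r}$ and $z_{ij}$ for $i<j$, and consider

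$$\sum_{i<j}\|v_i+v_j-\sqrt2\,z_{ij}\|^2. \tag{13}$$

Up to a constant, this is a function $h$ of their Gram matrix of the form in Lemma 2. It vanishes for orthonormal $v_i$ and $z_{ij}=(v_i+v_j)/\sqrt2$.

Whenever (13) vanishes, we have $\|v_i+v_j\|^2=2$, and so $\operatorname{Re}\langle v_i,v_j\rangle=0$. The $v_i$ are then independent over $\mathbb R$, and the Gram matrix has rank at least $r$. By compactness, (13) is at least some $\gamma>0$ on the Gram matrices of rank less than $r$. Choose $\epsilon$ with $2CN\epsilon<\gamma$. By Lemma 2(b) and (c), no matrix of rank less than $r$ solves (3).

b) Deciding whether a connected planar graph of maximum degree at most 4 is 3-colorable is NP-complete [19]. Take such a graph with $N_0$ vertices. For each edge $(i,j)$, add a vertex $z_{ij}$ adjacent to $i$ and $j$. The resulting graph $H$ is planar, has $N\le3N_0$ vertices, and has maximum degree at most 8. Set all coefficients of $h$ to 2. On rank-1 matrices, $h$ equals a constant plus

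$$U=\sum_{(i,j)}|x_i+x_j+z_{ij}|^2,\qquad|x_i|=|z_{ij}|=1,$$

where the sum is over the original edges. A 3-coloring by cube roots of unity gives $U=0$.

Conversely, suppose that $U\le\delta^2$ with $\delta=1/(4N_0)$. Let $\theta\in[0,\pi]$ be the angle between adjacent $x_i$ and $x_j$. Then $|2\cos(\theta/2)-1|\le\delta$. The function $2\cos(\theta/2)-1$ is concave, equals 1 at 0, and vanishes at $2\pi/3$. Hence $|\theta-2\pi/3|\le2\pi\delta/3$, and the angle between $x_i^3$ and $x_j^3$ is at most $2\pi\delta$.

Normalize $x_1=1$. By connectivity, each $x_i^3$ is within an angle $\pi/2$ of 1, so each $x_i$ is within $\pi/6$ of a cube root of unity. Adjacent vertices have $\theta\ge\pi/2$ and therefore receive different roots. The graph is thus 3-colorable.

Apply Lemma 2 with $1/\epsilon$ an integer of order $N_0^3$ that exceeds both $1/\epsilon_0$ and $32CNN_0^2$. Let $T'$ be defined by $T+\epsilon h=T'+\epsilon U$. The optimal value of OPF is at most $T'+\epsilon/(32N_0^2)$ if and only if the graph is 3-colorable. The network is planar, has maximum degree at most 16, and is constructed in polynomial time. ■

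The networks above have many cycles. The next theorem shows that one cycle is usually enough to destroy exactness.

**Theorem 3.** *Assume that (1) holds and $\mathcal F$ is not aligned. If line limits are allowed or $\mathcal F$ is curved, there is a regular instance on a single cycle for which the relaxation is not exact. If all costs are finite-valued, OPF is feasible in this instance.*

*Proof:* We first construct a loop with phase $\pm\pi$.

*Case 1: line limits are allowed.* The phase of the loop in Lemma 1(a) is continuous in $\mu$. It is zero at $\mu=0$ and nonzero for $\mu>0$. Hence it equals $\pm\pi/p$ for some $\mu>0$ and some integer $p\ge2$. Repeat this loop $p$ times.

*Case 2: line limits are not allowed.* Take $(f,\Omega)$ and $s$ as in Definition 3, and let $c$ be a price at $s$. The proximal map

$$\operatorname{prox}(z)=\arg\min_x\{f(x)+|x-z|^2/2\}$$

is continuous and sends $s+c$ to $s$. Moreover, $z-\operatorname{prox}(z)$ is a price at $\operatorname{prox}(z)$ [16, Section 31]. If this price were equal to $c$ for all $z$ near $s+c$, then $c$ would be a price at every point near $s$, and $f$ would be affine there. Hence there is a continuous path $c(t)\in\Pi$ with $c(0)=c\neq c(1)$.

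Take the three steps of Lemma 1(b), and choose $j,k$ for $c'=c(1)$. The phase of $\Lambda_{jk}(c(t))$ is continuous in $t$, zero at $t=0$ and nonzero at $t=1$. It therefore equals $\pm\pi/p$ for some $t$ and some integer $p$. Repeat this loop $p$ times.

Let $E_j$ be the $j$th step followed by its reverse, and append $E_1E_2E_3E_1$. This does not change the phase. Give the type $(f,\Omega)$ and the point $s$ to the three buses at which consecutive pieces of $E_1E_2E_3E_1$ meet.

In both cases, close the loop into a cycle with $n\ge4$ buses. Renumber the steps so that $\alpha_k$ is the weight of the line $(k,k+1)$, with indices modulo $n$. Set

$$|y_{k,k+1}|=\frac{\sigma}{|\alpha_k|},\qquad W^0_{k,k+1}=e^{-\mathbf i\measuredangle\alpha_k}\cos\frac\pi n,$$

where $\sigma>0$ is small, and for now let $\eta=0$. Since the phase is $\pm\pi$, there are rank-1 matrices $\mathbf W^\pm\succeq0$ with unit diagonal and

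$$W^\pm_{k,k+1}=e^{-\mathbf i\measuredangle\alpha_k\pm\mathbf i\pi/n}=W^0_{k,k+1}\pm\mathbf ie^{-\mathbf i\measuredangle\alpha_k}\sin\frac\pi n. \tag{14}$$

Their average $\overline{\mathbf W}$ takes the reference values on all lines. Thus $\overline{\mathbf W}\in\mathcal W$ and $J(\overline{\mathbf W})=T_0$.

For any $\mathbf W\in\mathcal W$, rotate its Gram vectors by setting $x_k=e^{-\mathbf i(\measuredangle\alpha_1+\dots+\measuredangle\alpha_{k-1})}v_k$ for $1\le k\le n+1$. Then $x_{n+1}=-x_1$, and the last sum in (9) equals

$$\sigma\Big(n\cos\frac\pi n-\sum_{k=1}^n\operatorname{Re}\langle x_k,x_{k+1}\rangle\Big). \tag{15}$$

Expand $x_k$ in the $n$ orthogonal modes $e^{\mathbf ik\omega}$, where $\omega$ is an odd multiple of $\pi/n$. Since $\cos\omega\le\cos(\pi/n)$, expression (15) is nonnegative. It vanishes only if no modes other than $\omega=\pm\pi/n$ occur. In particular, the optimal value of (3) is $T_0$.

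For a rank-1 solution, we may take scalars $x_k=Ae^{\mathbf i\pi k/n}+Be^{-\mathbf i\pi k/n}$. Since $|x_k|=1$, the number $\operatorname{Re}\{AB^*e^{2\pi\mathbf ik/n}\}$ does not depend on $k$. This forces $AB=0$. A rank-1 solution must therefore be $\mathbf W^+$ or $\mathbf W^-$, and every term in the first two sums of (9) must vanish at it.

In Case 1, some line has $\mu>0$ and a nonreal weight. By (14), $\operatorname{Re}\{W^\pm-W^0\}\ne0$ on this line. Hence neither matrix is a solution.

In Case 2, substituting (14) into (3) shows that the outputs of $\mathbf W^\pm$ at the three marked buses are

$$s\pm\mathbf i\sigma\sin\frac\pi n\,(g_1-g_2),\qquad s\pm\mathbf i\sigma\sin\frac\pi n\,(g_2-g_3),\qquad s\pm\mathbf i\sigma\sin\frac\pi n\,(g_3-g_1).$$

For either sign, these points form a nondegenerate triangle with centroid $s$. The three buses share the same nonnegative convex function $r_k$. If it vanished at all three vertices, it would vanish on the triangle, and $f$ would be affine near $s$. Hence neither matrix is a solution.

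It remains to make the instance regular. The rank-1 matrices in $\mathcal W$ form a compact set that does not depend on $\eta$, and $J$ is lower semicontinuous in $(\mathbf W,\eta)$. So there is $\gamma>0$ such that $J\ge T_0+\gamma$ on this set for all small $\eta$. By convexity, $J(\overline{\mathbf W})\le T_0+O(\eta)$. The relaxation thus remains inexact for small $\eta>0$. Now $\overline{\mathbf W}$ verifies (R1), and (10) gives (R2). Finally, the all-ones voltage vector is feasible when the costs are finite-valued. ■

The extra hypothesis in Theorem 3 cannot be removed. For affine costs without line limits, the relaxation is exact on every cycle (compare [8] and [10]). To see this, fix the diagonal of a solution $\mathbf W$, and take a dual matrix $\mathbf A\succeq0$ with $\mathbf A\mathbf W=0$. By (5), its off-diagonal entries are nonzero exactly on the cycle. The minors computed in [1, (15) and (39)] show that $\operatorname{rank}\mathbf A\ge n-2$, with equality only if the product of these entries around the cycle is real. If the rank is $n-1$, then $\mathbf W$ has rank 1. Otherwise, a diagonal unitary change of variables makes $\mathbf A$ real. Then $\operatorname{Re}\mathbf W=xx^T+yy^T$ for real vectors $x,y\in\ker\mathbf A$, and $(x+\mathbf iy)(x+\mathbf iy)^H$ is a rank-1 solution.

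Theorems 1–3 together give the classification.

**Corollary 2.** *Under (1), the relaxation is exact for all regular instances if and only if $\mathcal F$ is aligned. If line limits are allowed or $\mathcal F$ is curved, this is also equivalent to exactness for all regular instances on single cycles.*

Three consequences show how far the results of [1] can be extended.

*Active-power costs.* Consider lossless networks and costs $\phi(P)+\lambda Q$ with $\Omega=\mathbb C$, a fixed $\lambda>0$, and $\phi$ in a family of convex functions. All prices have imaginary part $\lambda$. Without line limits, the family is aligned if and only if the marginal active costs take at most two values. With line limits, they must take a single value. Three different linear costs, or one strictly convex quadratic cost, therefore give unbounded rank and NP-hardness for every penalty weight $\lambda$.

*Losses.* The costs $Q$ and $2Q$ are aligned on lossless networks, in agreement with [1, Theorem 5]. Their prices $\mathbf i$ and $2\mathbf i$ have different moduli. If one more impedance angle is allowed, however close it is to $\pi/2$, Theorem 2 applies even without generation or line limits.

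*A nearby exact objective.* On bounded sets,

$$|P+\mathbf i(Q+M)|-M=Q+\frac{P^2}{2M}+O(M^{-2})\qquad\text{as }M\to\infty.$$

On lossless networks, the cost $Q+P^2/(2M)$ gives an NP-hard problem for every $M>0$. The cost on the left gives an exact relaxation on every lossless network with only voltage limits, once $M$ is large enough for (8) to hold with $z_k=-\mathbf iM$.

## V. Conclusions

We have classified the separable convex bus costs with positively priced losses for which the SDP relaxation of OPF is exact on all regular instances. Besides the reactive-power objectives of Mahboubi and Lavaei and their rotations, there is exactly one further family, whose marginal prices lie on a circle. It contains total apparent power and allows active power transfers. When the circle is centered at the origin, it also tolerates arbitrary R/X ratios, but no circle with more than one price tolerates arbitrary line limits. Every family outside the classification gives unbounded rank and NP-hardness.

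The counterexamples are worst-case constructions, and their line angles need not be small. Costs that violate (1), such as those with reactive lower limits in their operating ranges or purely active costs on lossless lines, are not classified here.
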